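# How Much Power Can Covariance Weighting Gain on Markov Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Uniform Degradation Test of Greenberg & Mannor (2021) weights the rewards of an episode by their inverse covariance. It needs $G^2$ times fewer episodes than a test on the mean reward, and for general covariances this power gain is unbounded. In reinforcement learning, however, the rewards are usually produced by a Markov chain. We determine how large the gain can then be, for episodes of length $T$ in steady state and chains with holding probability at least $\eta$. For rewards that depend on transitions, the maximal gain is $(1+o(1))\frac{1-\eta}{3\eta}T$. For rewards that depend on one of $n$ states, it is bounded uniformly in $T$ and lies between $0.08432\,n/\eta$ and $0.08435\,n/\eta$ for large $n$. The latter follows from an inequality for arbitrary stationary ergodic chains, which is linear in a sector constant of the chain and whose leading coefficient, $\max_{a>0}(a-\tanh a)/a^2$, is optimal.

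## 1 Introduction

A deployed reinforcement learning (RL) agent has to be monitored, and the simplest monitor tracks its mean reward. Greenberg & Mannor (2021) proposed the Uniform Degradation Test (UDT), which uses a weighted mean based on the covariance $\Sigma$ of the rewards within an episode. They measured its advantage by the *power gain*

$$G^2=\frac{(\mathbf 1^\top\Sigma^{-1}\mathbf 1)(\mathbf 1^\top\Sigma\mathbf 1)}{T^2},$$

proved that $G^2\ge1$, and related it to the spread of the eigenvalues of $\Sigma$.

That analysis allows any covariance matrix, while an agent in a Markov Decision Process (MDP) can produce only some. We therefore ask: **how large can the gain be for Markov rewards, and which dynamics make it large?**

One source of gain is evident: if an episode starts in a nearly fixed state, its first rewards are almost noiseless. We consider episodes in or near steady state. In steady state all the time-steps have equal variance, so any gain is due to correlations.

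For **transition rewards**, we show that the gain is limited by the episode length. The extremal rewards are potential-based shaping terms.

For **state rewards**, the gain is limited by the longest cycle of the environment, however long the episode is. Up to 0.03%, it is asymptotically maximized by a noisy walk around a directed cycle, observed for half a turn.

Section 3 defines the two setups, Section 4 states the results, and Section 5 examines their assumptions. Section 6 discusses related work, and Appendix A contains the full proofs.

Our main contribution is a bound on $G^2$ for non-reversible chains that holds at every episode length and has an optimal leading coefficient. Equivalently, we bound how far the time average of a Markov chain can fall behind the best weighted average. We know of no earlier bound of this kind.

## 2 Preliminaries

**Power gain:** Suppose that $K$ i.i.d episodes are observed and that all the rewards drop by $\epsilon/\sqrt K$. By Theorem 4.2 of Greenberg & Mannor (2021), if the power of the mean test tends to $\Phi(q_\alpha+y)$, then the power of UDT tends to $\Phi(q_\alpha+Gy)$. Here $\Phi$ is the standard normal CDF and $q_\alpha$ is its $\alpha$-quantile. Thus $G^2$ is the ratio between the numbers of episodes that the two tests need.

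Let $\bar X$ be the mean of the rewards $X_1,\dots,X_T$. Since $\min_{\sum w_t=1}w^\top\Sigma w=1/\mathbf 1^\top\Sigma^{-1}\mathbf 1$, the gain is the least $C\ge1$ such that

$$\operatorname{Var}(\bar X)\le C\operatorname{Var}\Big(\sum_t w_tX_t\Big)\quad\text{whenever }\sum_t w_t=1. \tag{1}$$

We take (1) as the definition when $\Sigma$ is singular. Two facts follow.

- **(F1)** If (1) holds for each matrix in a family, it holds for their nonnegative mixtures.
- **(F2)** For a stationary signal, it suffices to check *symmetric* weights, $w_t=w_{T+1-t}$. Indeed, the variance is convex in $w$ and unchanged by reversing $w$.

**Markov chains:** Let $P$ be a transition kernel with stationary law $\nu$. Inner products and norms are those of $L^2(\nu)$. We assume ergodicity: only constants satisfy $Pu=u$. For $\eta\in(0,1)$, the chain is *$\eta$-lazy* if $P(s,\{s\})\ge\eta$ for all $s$. We write

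$$A=I-P,\qquad \mathcal V(u)=\|u\|^2-\|Pu\|^2=E\operatorname{Var}\big(u(S_2)\mid S_1\big),$$

and note that

$$2\langle Au,u\rangle=\mathcal V(u)+\|Au\|^2. \tag{2}$$

## 3 Problem Setup

**Setup 1 (Transition rewards).** An episode is a path $S_1,\dots,S_{T+1}$ of the chain, with $S_1\sim\nu$. Given the path, the rewards are independent, and the law of $X_t$ is a fixed function of $(S_t,S_{t+1})$. The rewards have finite variance, and their conditional mean is denoted $r(S_t,S_{t+1})$.

This covers any fixed stationary policy in an MDP, possibly randomized, with rewards that depend on the state, the action and the next state.

**Setup 2 (State rewards).** As in Setup 1, with $r(s,s')=f(s)$.

This covers, for example, a deterministic policy whose rewards depend on the state and the action. In both setups we subtract a constant so that $EX_t=0$.

## 4 Maximal Power Gain

We begin with general rewards.

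**Theorem 4.1 (Maximal gain for transition rewards).** *In Setup 1, every $\eta$-lazy chain satisfies*

$$G^2\le\Big(1+\sqrt{\tfrac{(1-\eta)T}{3\eta}}\Big)^2+4 .$$

*For fixed $\eta$ and $T\to\infty$, the supremum of $G^2$ over finite $\eta$-lazy chains and their rewards is $(1+o(1))\frac{1-\eta}{3\eta}T$.*

*Proof Sketch (full proof in Appendices A.1 and A.4).* Any weights define a potential $g$ such that the reward equals the shaping term $g(s)-g(s')$, up to a remainder controlled by the weighted variance. The shaping term telescopes in $\bar X$, so it remains to bound $\|g\|$. Symmetric weights are orthogonal to every antisymmetric sequence. We apply this to a linear sequence, on the transitions that stay in place. ∎

For state rewards, the relevant quantity compares the drift of the chain with the noise that it injects.

**Definition 4.1 (Sector constant).** In Setup 2 with $f\ne0$, let $\mathcal H=\operatorname{span}\{f,Pf,P^2f,\dots\}$. Let $\kappa$ and $\Lambda$ be the least constants such that for all $u,v\in\mathcal H$,

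$$2\langle Au,v\rangle\le\kappa\sqrt{\mathcal V(u)\mathcal V(v)},\qquad \|Au\|^2\le\Lambda\mathcal V(u).$$

By (2), $\Lambda\le\kappa-1$. We also define

$$\gamma(a)=\frac{a-\tanh a}{a^2},\qquad \gamma_*=\max_{a>0}\gamma(a)=\gamma(a_*)\approx0.264975,\qquad a_*\approx1.606 .$$

**Theorem 4.2 (The gain is linear in the sector constant).** *In Setup 2, for every chain and every $T$,*

$$G^2\le\Big(1+\sqrt{\gamma_*\kappa}+\sqrt{\Lambda/T}\Big)^2+4 .$$

*In particular, $G^2=O(\kappa)$. The coefficient $\gamma_*$ is optimal: there is a sequence of linear-Gaussian chains in $\mathbb R^2$ and of episode lengths along which $\kappa\to\infty$, $T\to\infty$ and $G^2/\kappa\to\gamma_*$.*

*Proof Sketch (full proof in Appendices A.2 and A.4).* We split the value functions of the weighted reward into parts that are even and odd under time reversal. The potential $g$ is a combination of the even parts and of $A$ applied to the odd parts, with a freely chosen antisymmetric sequence of coefficients. Only the odd parts incur the factor $\kappa$. Balancing the two contributions separately in each eigendirection of $\mathcal V$ gives a bound of order $\sqrt\kappa$ on $\|g\|$. ∎

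**Theorem 4.3 (Maximal gain for state rewards).** *In Setup 2, let the chain be finite and $\eta$-lazy, and let $n\ge2$. Suppose that its transition graph has no simple cycle longer than $n$, as is the case when it has at most $n$ states. Then for every $T$,*

$$G^2\le\Big(1+\sqrt{\tfrac{\gamma_*}{\eta\sin(\pi/n)}}+\sqrt{\tfrac{1-\eta}{\eta T}}\Big)^2+4 .$$

*Let $M(n,\eta)$ be the supremum of $G^2$ over $\eta$-lazy chains on $n$ states, state rewards and episode lengths. As $n\to\infty$, uniformly in $\eta$,*

$$\frac{\gamma(\pi/2)}{\pi}-o(1)\le\frac{\eta\,M(n,\eta)}{n}\le\frac{\gamma_*}{\pi}+o(1).$$

*Proof Sketch (full proof in Appendices A.3 and A.4).* Decomposing the stationary flow into cycles gives $\kappa\le1/(\eta\sin(\pi/n))$. For the lower bound we take a sinusoidal reward on a directed cycle. Over half a turn, the mean reward depends strongly on the initial phase, while suitable weights cancel the phase. ∎

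The two constants are approximately $0.084324$ and $0.084344$. We do not close this remaining gap.

Long cycles alone do not create a gain, as the reversible case shows.

**Proposition 4.1 (Reversible chains).** *In Setup 2, let $P$ be reversible with nonnegative spectrum, e.g., reversible and $\frac12$-lazy. Then*

$$G^2\le\max_{x>0}\Big(1+\frac2x\Big)\Big(1-\frac{1-e^{-x}}x\Big)\approx1.139,$$

*and this constant is optimal.*

*Proof Sketch (full proof in Appendix A.5).* By (F1), the claim reduces to first-order autoregressive covariances, for which the constant is due to Chipman et al. (1968). ∎

## 5 Examples and Extensions

**A hundredfold gain:** Let $\eta=\frac12$ and $G^2\ge100$. Theorem 4.1 forces $T>230$. For state rewards, the chain must also be non-reversible and contain a simple cycle through more than 450 states.

**Shaping:** Let the $S_t$ be i.i.d uniform signs and $X_t=S_{t+1}-S_t$. Then $\mathbf 1^\top\Sigma\mathbf 1=2$ and $(\Sigma^{-1}\mathbf 1)_t=t(T+1-t)/2$, so $G^2=(T+1)(T+2)/(6T)$. Hence the number of states does not limit the gain in Setup 1.

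**Holding:** Consider the symmetric chain on $\{\pm1\}$ with holding probability $\eta$, with $X_t=S_t$ and $T=3$. Then $\mathbf 1^\top\Sigma^{-1}\mathbf 1=(2-\eta)/\eta$ and $\mathbf 1^\top\Sigma\mathbf 1\ge1$. Hence the factor $1/\eta$ is needed even for two states.

**The initial state:** Suppose that the initial law satisfies $c_1\nu\le\nu_0\le c_2\nu$ with $c_1>0$. The laws of the whole episode obey the same inequalities. Since $\operatorname{Var}Z=\min_zE(Z-z)^2$, so do all variances. Thus **all our upper bounds hold for such a start, multiplied by $c_2/c_1$**.

Some condition on the start is necessary. If the rewards are independent signs, all uniform except that $\Pr(X_1=1)=p$, then $G^2\ge(T-1)/(4pT^2)$. The experiments of Greenberg & Mannor (2021) have strongly non-stationary episodes, so our results do not bound the gains observed there.

**Downsampling and continuous time:** Averaging over equal blocks preserves $\bar X$ and restricts the weights, so it cannot increase the gain. Now let $L$ generate a stationary irreducible chain on $n$ states in continuous time, and let $X_t=\int_{t-1}^tf(S_\tau)\,d\tau$. Apply Theorem 4.3 to $I+L/k$ with blocks of $k$ steps. As $k\to\infty$, the covariances converge and $\eta\to1$, so

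$$G^2\le\Big(1+\sqrt{\gamma_*/\sin(\pi/n)}\Big)^2+4.$$

## 6 Related Work

**The efficiency of the sample mean** relative to the best linear unbiased estimator equals $1/G^2$. Much of its theory fixes the process and lets $T\to\infty$; see the survey of Ginovyan (2026). For instance, a double zero of the spectral density at the origin makes the efficiency vanish, and parabolic weights are then asymptotically optimal (Vitale, 1973; Adenstedt, 1974). We use this profile for the lower bound in Theorem 4.1. Results for finite $T$ concern special families, such as convex correlation functions (Hájek, 1956) and autoregressions (Chipman et al., 1968; Anděl, 1970). Proposition 4.1 is a direct consequence of that work and serves as a baseline. Theorems 4.1–4.3 are uniform in both the process and $T$, and allow oscillating correlations and non-normal transition operators.

**Fluctuations of non-reversible chains** have been bounded at a single frequency or over an infinite horizon (Dechant, 2023; Maekawa & Ito, 2026). Closest to Theorem 4.3, Jia (2026) shows that the power spectrum of an $n$-state chain in continuous time exceeds its value at zero by a factor of at most $1/\sin^2(\pi/n)$. This order $n^2$ is attained by the directed cycle. We show that weights on a finite window can gain only order $n$. The cycle estimate in Lemma 3 is known (Ohga et al., 2023; Jia, 2026) and is included for completeness. Definition 4.1 adapts the sector condition of Varadhan (1995); for related classes of contractions, see Arlinskii & Zagrebnov (2010).

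**Martingale decompositions** with a telescoping term go back to Gordin (1969). In RL, that term is potential-based shaping (Ng et al., 1999). Brown et al. (2026, Theorem 2.5) combine such a decomposition with holding probabilities to bound the asymptotic variance from below. We use the same one-step inequality in (6), together with the time-reversal symmetry of the weights.

## 7 Summary

We determined the largest steady-state power gain of UDT on lazy Markov chains. It is linear in the episode length for transition rewards, and linear in the number of states for state rewards. The leading constant is exact in the first case and known within 0.03% in the second. For state rewards and $\eta\ge\frac12$, a large gain requires either a start far from steady state or non-reversible dynamics with a long cycle.

Future work may identify the exact constant in Theorem 4.3 and treat degradation that is not uniform in time.

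## A Supplementary Calculations

The covariance of the rewards is that of $(r(S_t,S_{t+1}))_t$ plus a multiple of the identity, and the identity has gain 1. By (F1), we may assume in all the upper bounds that $X_t=r(S_t,S_{t+1})$. We also assume $T\ge2$, since $G=1$ for $T=1$.

### A.1 The potential of a weighted mean

Let $f(s)=E[r(S_1,S_2)\mid S_1=s]$. For $w\in\mathbb R^T$ and $1\le t\le T$, define value functions and temporal-difference errors by

$$u_T=0,\qquad u_{t-1}=w_tf+Pu_t,\qquad m_t(s,s')=w_tr(s,s')+u_t(s')-u_{t-1}(s). \tag{3}$$

All the $u_t$ are centered, and $E[m_t(S_1,S_2)\mid S_1]=0$. Put

$$b=\|u_0\|,\qquad \sigma^2=\sum_{t=1}^TE\,m_t(S_1,S_2)^2,\qquad g=\sum_{t=1}^{T-1}u_t .$$

**Lemma 1 (Reduction to the potential).** *We have $\operatorname{Var}(\sum_t w_tX_t)=b^2+\sigma^2$. If*

$$2\|g\|/T\le b+B\sigma \tag{4}$$

*for all symmetric weights with sum 1, then $G^2\le(1+B)^2+4$.*

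*Proof.* By telescoping, $\sum_tw_tX_t=u_0(S_1)+\sum_tm_t(S_t,S_{t+1})$. The terms on the right are centered and orthogonal, which gives the variance.

Let $\sum_tw_t=1$ and $m=\sum_tm_t$. Summing (3) at a fixed pair $(s,s')$ gives

$$r(s,s')=g(s)-g(s')+u_0(s)+m(s,s').$$

Therefore

$$T\bar X=g(S_1)-g(S_{T+1})+\sum_tu_0(S_t)+\sum_tm(S_t,S_{t+1}).$$

The last sum has $T$ orthogonal terms, each with second moment at most $T\sigma^2$ by Cauchy–Schwarz. Hence, using (4),

$$\sqrt{\operatorname{Var}\bar X}\le 2\|g\|/T+b+\sigma\le2b+(1+B)\sigma .$$

Cauchy–Schwarz and (F2) finish the proof. ∎

Call $\psi\in\mathbb R^T$ *antisymmetric* if $\psi_{T+1-t}=-\psi_t$. In that case $\sum_t\psi_tw_t=0$ for symmetric $w$. Write $\dot\psi_t=\psi_{t+1}-\psi_t$ and $\bar\psi_t=(\psi_t+\psi_{t+1})/2$. Summation by parts gives

$$\sum_{t=1}^T\psi_t(u_{t-1}-u_t)=\psi_1u_0+\sum_{t=1}^{T-1}\dot\psi_tu_t. \tag{5}$$

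**Proof of the upper bound in Theorem 4.1.** Suppose that a centered variable equals $h$ on an event of probability $p<1$. Its second moment is then at least $ph^2+p^2h^2/(1-p)=ph^2/(1-p)$. If $p=1$, then $h=0$. Apply this to $m_t(s,S_2)$ given $S_1=s$, on the event $S_2=s$. With $h_t(s)=m_t(s,s)$, we get

$$\sum_t\|h_t\|^2\le\frac{1-\eta}{\eta}\sigma^2. \tag{6}$$

Let $w$ be symmetric and $\psi_t=t-(T+1)/2$. By (3) and (5), $\sum_t\psi_th_t=-\psi_1u_0-g$. Since $|\psi_1|\le T/2$ and $\sum_t\psi_t^2\le T^3/12$,

$$\|g\|\le\frac T2b+\sqrt{\frac{T^3(1-\eta)}{12\eta}}\;\sigma .$$

This is (4) with $B^2=(1-\eta)T/(3\eta)$. ∎

### A.2 The sector bound

We first note that $\gamma$ has a unique maximizer. Indeed, $a^3\gamma'(a)=a\tanh^2a-2(a-\tanh a)$ vanishes at 0 and tends to $-\infty$. Its derivative has the sign of $2a-\sinh a\cosh a$, which is first positive and then negative.

**Lemma 2 (Test sequences).** *For every $\beta>0$ there is an antisymmetric $\psi$ with $|\psi_1|\le T/2$, $0\le\dot\psi_t\le1$, and*

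$$\sum_{t=1}^{T-1}\big[(1-\dot\psi_t)^2+\beta^2\bar\psi_t^2\big]\le\frac{\gamma_*\beta T^2}{2}.$$

*Proof.* Let $a=\beta T/2$, and for $0\le\tau\le T$ set

$$\Psi(\tau)=\frac{\sinh(\beta\tau-a)}{\beta\cosh a},\qquad \psi_t=\int_{t-1}^t\Psi .$$

Then $\psi$ is antisymmetric, $0\le\Psi'\le1$ and $|\Psi|\le T/2$. Moreover, $\dot\psi_t$ is the average of $\Psi'$ against the density $(1-|\tau-t|)_+$, and these densities sum to at most 1. Jensen's inequality gives $\sum(1-\dot\psi_t)^2\le\int(1-\Psi')^2$ and $\sum\bar\psi_t^2\le\sum\psi_t^2\le\int\Psi^2$.

Since $\Psi''=\beta^2\Psi$ and $\Psi'(0)=\Psi'(T)=1$, integration by parts yields

$$\int_0^T\big[(1-\Psi')^2+\beta^2\Psi^2\big]=T-\frac{2\tanh a}{\beta}=\frac{\beta T^2}{2}\gamma(a).\qquad∎$$

**Proof of the upper bound in Theorem 4.2.** Assume $\kappa<\infty$, and let $w$ be symmetric. In Setup 2 we have $u_t\in\mathcal H$ and $m_t(s,s')=u_t(s')-Pu_t(s)$, so $\sigma^2=\sum_t\mathcal V(u_t)$. In this proof, sums over $t$ run from 1 to $T-1$.

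*Even and odd parts.* Put $x_t=(u_t+u_{T-t})/2$ and $y_t=(u_t-u_{T-t})/2$. The parallelogram law gives

$$\sum_t\big[\mathcal V(x_t)+\mathcal V(y_t)\big]=\sigma^2. \tag{7}$$

By (3), $w_tf=u_{t-1}-u_t+Au_t$. For any antisymmetric $\psi$, (5) therefore gives

$$0=\psi_1u_0+\sum_t(\dot\psi_tu_t+\psi_tAu_t).$$

Subtract this from $g=\sum_tu_t$ and substitute $\psi_t=\bar\psi_t-\dot\psi_t/2$. Under $t\mapsto T-t$, the sequence $\dot\psi$ is even and $\bar\psi$ is odd. Hence

$$g=\sum_t\big[(1-\dot\psi_t)x_t-\bar\psi_tAy_t\big]+\frac12\sum_t\dot\psi_tAu_t-\psi_1u_0. \tag{8}$$

*Eigendirections.* The space $U=\operatorname{span}\{u_1,\dots,u_{T-1}\}$ contains $g$ and all the $x_t,y_t$. Choose an orthonormal basis $(e_j)$ of $U$ that diagonalizes $\mathcal V$, and let $d_j=\mathcal V(e_j)$. Each $d_j$ is positive. Otherwise $\|Ae_j\|^2\le\Lambda d_j=0$, and the centered function $e_j$ would vanish by ergodicity.

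Let $x_{tj}=\langle x_t,e_j\rangle$ and $z_{tj}=\langle Ay_t,e_j\rangle$. Applying Definition 4.1 to $u=y_t$ and $v=\sum_j(z_{tj}/d_j)e_j$ gives $\sum_jz_{tj}^2/d_j\le\kappa^2\mathcal V(y_t)/4$. With $\beta_j=\kappa d_j/2$, it follows from (7) that

$$\sum_jd_jZ_j\le\sigma^2,\qquad\text{where } Z_j=\sum_t\big[x_{tj}^2+z_{tj}^2/\beta_j^2\big]. \tag{9}$$

*A test sequence per direction.* For each $j$, take the inner product of (8) with $e_j$, using the sequence of Lemma 2 for $\beta=\beta_j$. Cauchy–Schwarz gives

$$|\langle g,e_j\rangle|\le\frac T2\sqrt{\gamma_*\kappa\,d_jZ_j}+\frac{\sqrt T}2\Big(\sum_t\langle Au_t,e_j\rangle^2\Big)^{1/2}+\frac T2|\langle u_0,e_j\rangle| .$$

Now take the $\ell^2$ norm over $j$. By (9), Bessel's inequality and $\sum_t\|Au_t\|^2\le\Lambda\sigma^2$,

$$\|g\|\le\frac T2\sqrt{\gamma_*\kappa}\,\sigma+\frac12\sqrt{T\Lambda}\,\sigma+\frac T2b .$$

This is (4) with $B=\sqrt{\gamma_*\kappa}+\sqrt{\Lambda/T}$. ∎

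### A.3 Finite chains

**Lemma 3 (Cycles bound the sector constant).** *Under the assumptions of Theorem 4.3, $\kappa\le1/(\eta\sin(\pi/n))$ and $\Lambda\le(1-\eta)/\eta$.*

*Proof.* Let $\mathcal E(u)=\langle Au,u\rangle=\frac12E(u(S_2)-u(S_1))^2$. The chain moves with probability at most $1-\eta$, so Cauchy–Schwarz gives $\|Au\|^2\le2(1-\eta)\mathcal E(u)$. By (2), $\mathcal V\ge2\eta\mathcal E$. This bounds $\Lambda$.

The flow $\nu(s)P(s,s')$ is balanced at every state. By repeatedly removing a cycle, we write it as a sum of constant flows $q_C>0$ on simple cycles $C$. Then

$$\langle Au,v\rangle=\sum_Cq_C\,\mathcal E_C(u,v),\qquad \mathcal E_C(u,v)=\sum_i\big(u(s_i)-u(s_{i+1})\big)v(s_i),$$

where the $s_i$ are the states of $C$ in cyclic order. Loops contribute zero.

On a cycle of length $2\le\ell\le n$, the discrete Fourier transform diagonalizes $\mathcal E_C$, with multipliers $1-e^{2\pi ik/\ell}$. These have modulus $2\sin(\pi k/\ell)$ and real part $2\sin^2(\pi k/\ell)$. Hence

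$$|\mathcal E_C(u,v)|\le\frac{\sqrt{\mathcal E_C(u,u)\,\mathcal E_C(v,v)}}{\sin(\pi/n)} .$$

Cauchy–Schwarz over $C$ gives $\langle Au,v\rangle\le\sqrt{\mathcal E(u)\mathcal E(v)}/\sin(\pi/n)$. Together with $\mathcal V\ge2\eta\mathcal E$, this bounds $\kappa$. ∎

Substituting Lemma 3 into Theorem 4.2 proves both upper bounds of Theorem 4.3.

### A.4 Lower bounds

By (1), any weights with positive variance satisfy

$$G^2\ge\frac{\operatorname{Var}(\bar X)\,(\sum_tw_t)^2}{\operatorname{Var}(\sum_tw_tX_t)}. \tag{10}$$

In this subsection $\mathcal H$ is two-dimensional, and $P,A$ denote their restrictions to $\mathcal H$. Put $A^\#=(\operatorname{tr}A)I-A$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma 4 (Weights that cancel the initial state).** *Let $\chi$ be a real sequence that vanishes outside $\{2,\dots,T-1\}$, and let $w_t=\chi_{t-1}-(\operatorname{tr}P)\chi_t+(\det P)\chi_{t+1}$. Then $\sum_tw_t=\det A\sum_t\chi_t$ and*

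$$\operatorname{Var}\Big(\sum_tw_tf(S_t)\Big)=\sum_{t=1}^{T-1}\mathcal V(u_t),\qquad u_t=(\chi_t-\chi_{t+1})f+\chi_{t+1}A^\#f .$$

*Proof.* The first claim follows from $1-\operatorname{tr}P+\det P=\det A$. The stated functions can be written as $u_t=\chi_tf-\chi_{t+1}((\operatorname{tr}P)I-P)f$. By Cayley–Hamilton, they satisfy $u_{t-1}-Pu_t=w_tf$. Also $u_0=u_T=0$, so Lemma 1 gives the variance. ∎

**Lemma 5 (Half a turn of a noisy rotation).** *Fix $c>0$. Consider a sequence of instances of Setup 2 with positive parameters $\delta,\varepsilon\to0$. Suppose that in an orthonormal basis $(f,f')$ of $\mathcal H$,*

$$A=\delta(J+o(1)),\qquad \mathcal V(pf+qf')=(1+o(1))\,2\delta\varepsilon\,(cp^2+q^2/c),$$

*uniformly in $p,q$. For $T=\lfloor\pi/\delta\rfloor$, we have $\varepsilon\kappa\to1$ and $\liminf\varepsilon G^2\ge\gamma(\pi/(2c))$.*

*Proof.* The form $cp^2+q^2/c$ has determinant 1, so the maximum of $\langle Ju,v\rangle$ over pairs in its unit ellipse is 1. This gives $\varepsilon\kappa\to1$.

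Both $P$ and $e^{-\delta J}$ are contractions, and they differ by $o(\delta)$. Thus

$$\langle f,P^tf\rangle=\cos(\delta t)+o(1)\quad\text{uniformly for bounded }\delta t. \tag{11}$$

It follows that $\operatorname{Var}\bar X\to\int_0^1\!\int_0^1\cos(\pi(x-y))\,dx\,dy=4/\pi^2$.

Let $a=\pi/(2c)$ and $\varphi(x)=1-\cosh(a(2x-1))/\cosh a$. This function vanishes at 0 and 1 and solves $-\varphi''+4a^2\varphi=4a^2$. Consequently,

$$\int_0^1\varphi=a\gamma(a),\qquad \int_0^1(\varphi'^2+4a^2\varphi^2)=4a^2\int_0^1\varphi .$$

Apply Lemma 4 with $\chi_t=\varphi(\frac{t-1}{T-1})$ for $1\le t\le T$. Since $\det A\sim\delta^2$, we have $\sum_tw_t\sim\pi\delta\int\varphi$. Uniformly in $t$,

$$u_t=-\delta\Big[\frac{\varphi'(t/T)}\pi f+\varphi(t/T)f'+o(1)\Big].$$

Therefore

$$\sum_t\mathcal V(u_t)\sim2\pi\delta^2\varepsilon\int_0^1\Big(\frac{c\varphi'^2}{\pi^2}+\frac{\varphi^2}c\Big)=4a\delta^2\varepsilon\int_0^1\varphi .$$

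By (10), $\liminf\varepsilon G^2\ge a^{-1}\int\varphi=\gamma(a)$. ∎

**Proof of optimality in Theorem 4.2.** Take $c=\pi/(2a_*)$, $\delta=\varepsilon^2$ and

$$Q=I-\delta\big(J+\varepsilon\operatorname{diag}(c,1/c)\big).$$

For small $\varepsilon$, the matrix $I-Q^\top Q=2\delta\varepsilon\operatorname{diag}(c,1/c)+O(\delta^2)$ is positive definite. Let $S_{t+1}=Q^\top S_t+\xi_t$, with independent $\xi_t\sim N(0,I-Q^\top Q)$. This chain is ergodic with $\nu=N(0,I)$, and $P$ acts as $Q$ on linear functions.

Let $f,f'$ be the two coordinates. Lemma 5 gives $\kappa\to\infty$ and $\liminf G^2/\kappa\ge\gamma_*$. Since $\Lambda/T\le\kappa/T=o(\kappa)$, the upper bound shows that $G^2/\kappa\to\gamma_*$. ∎

**Proof of the lower bound in Theorem 4.3.** On $\mathbb Z_n$, $n\ge3$, let the chain stay in place with probability $\eta$ and otherwise move from $s$ to $s+1$. Take $f(s)=\sqrt2\cos(2\pi s/n)$ and $f'(s)=\sqrt2\sin(2\pi s/n)$. Set $\delta=2(1-\eta)\sin(\pi/n)$ and $\varepsilon=\eta\sin(\pi/n)$. The addition formulas and (2) give

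$$A=\delta\Big(\sin\frac\pi n\,I+\cos\frac\pi n\,J\Big),\qquad \mathcal V(u)=2\delta\varepsilon\|u\|^2=\frac{\eta\,\delta^2}{1-\eta}\|u\|^2. \tag{12}$$

Lemma 5 applies with $c=1$ along every sequence $(n,\eta_n)$ with $n\to\infty$. Hence $\eta\sin(\pi/n)\,G^2\ge\gamma(\pi/2)-o(1)$, uniformly in $\eta$. ∎

**Proof of the lower bound in Theorem 4.1.** Fix $\eta$, an odd $k\ge1$, and a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Use the cycle above with $n=\lfloor2(1-\eta)T/k\rfloor$, so that $\delta T\to k\pi$ as $T\to\infty$. Let $X_t=f(S_{t+1})-f(S_t)$. By (11),

$$\operatorname{Var}\bar X=\frac{2(1-\langle f,P^Tf\rangle)}{T^2}\sim\frac4{T^2}.$$

Let $w$ be the weights of Lemma 4 for $\chi_t=\varphi(t/T)$, so that $\sum_tw_t\sim\delta^2T\int\varphi$. We have $\sum_tw_tX_t=\sum_t(w_{t-1}-w_t)f(S_t)$. For large $T$, these differenced weights are the weights of Lemma 4 for the sequence $\chi_{t-1}-\chi_t$. Their value functions are, uniformly in $t$,

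$$u_t=\frac\delta T\Big[\frac{\varphi''(t/T)}{k\pi}f+\varphi'(t/T)f'+o(1)\Big].$$

By (12),

$$\operatorname{Var}\Big(\sum_tw_tX_t\Big)\sim\frac{\eta}{1-\eta}\,\frac{\delta^4}T\int_0^1\Big(\varphi'^2+\frac{\varphi''^2}{k^2\pi^2}\Big).$$

Thus (10) gives

$$\liminf_{T\to\infty}\frac{G^2}T\ge\frac{1-\eta}\eta\cdot\frac{4(\int\varphi)^2}{\int\varphi'^2+(k\pi)^{-2}\int\varphi''^2}.$$

The supremum over chains obeys this bound for every $k$ and $\varphi$. Let $k\to\infty$, and then let $\varphi$ approach $x(1-x)$ in $H_0^1(0,1)$. The last fraction tends to $4\cdot\frac1{36}\big/\frac13=\frac13$. ∎

### A.5 Reversible chains

**Proof of Proposition 4.1.** By the spectral theorem, $\Sigma$ is a nonnegative mixture of the matrices $(\rho^{|s-t|})$ with $0\le\rho\le1$. By (F1) it suffices to treat one such matrix, and the endpoints have gain 1. For $0<\rho<1$,

$$\mathbf 1^\top\Sigma^{-1}\mathbf 1=1+(T-1)\frac{1-\rho}{1+\rho},\qquad \operatorname{Var}\bar X=\frac{1+\rho}{T(1-\rho)}-\frac{2\rho(1-\rho^T)}{T^2(1-\rho)^2}.$$

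With $\lambda=(1-\rho)/\rho$ and $x=T\lambda$, their product is

$$G^2=\Big(1+\frac2x\Big)\Big(1-\frac{2(1-\rho^T)}{(1+\rho)x}\Big).$$

We have $e^{-\lambda}\le\rho$. Also, $\tanh(\lambda/2)\le\lambda/2$ gives $1-e^{-\lambda}\le2(1-\rho)/(1+\rho)$. Hence

$$1-e^{-x}=(1-e^{-\lambda})\sum_{t=0}^{T-1}e^{-t\lambda}\le\frac{2(1-\rho^T)}{1+\rho},$$

which proves the bound. Every $\rho\in(0,1)$ is realized by a symmetric two-state chain, and equality is approached as $T\to\infty$ with $x$ fixed at the maximizer. ∎
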